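\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,microtype}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\sig}{\sigma}
\newcommand{\HH}{\mathcal H}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\Lhi}{\overline L}
\newcommand{\Llo}{\underline L}
\DeclareMathOperator*{\esssup}{ess\,sup}
\title{Can the Record Outgrow Its Founders?\\Vanishing Fees, Previews, and Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper asks whether cheaper or better advertised access can make a paywalled record of decisions reveal a binary state. Individuals with symmetric, unbounded private signals choose whether to buy the record. Sales are public, and only buyers' decisions are added. Suppose the founding evidence is bounded, as it is with finitely many recommendations. When the prior, the founders and the provider treat the two states symmetrically, the record's confidence has one ceiling for all positive fee schedules, however fast they vanish. A prescribed schedule that keeps the market open then yields complete learning if and only if admission is free, and taken up, infinitely often. With log-concave signals we find the limit exactly: under a fixed fee, the infinite record is as accurate as the marginal buyer of the founding record. We then allow any prior and any public policy of previews and positive fees. Under a tail condition that all log-concave signals satisfy, the record almost surely reveals the state only if nonbuyers learn it too and only finitely many people ever buy.
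\end{abstract}

\section{Introduction}\label{sec:intro}

People pay to see what others have decided when they think it might change their own decision. How confident a customer can be and still find this worthwhile depends on what the record could contain. If it holds three opinions, someone who would overrule even three unanimous opinions has no use for it at any price. A stronger record attracts better informed readers. When readers are also the contributors, better informed readers might in turn produce a stronger record.

\citet{kl2026} introduce a model in which this feedback can be studied. Individuals see a private signal and then decide whether to buy an archive, which starts with some founding recommendations and thereafter records only its buyers' actions. They show that a single founder is copied forever, that an archive with several founders can improve, and that fees bounded away from zero prevent it from revealing the state. Their bound on the archive's confidence diverges as the fee falls. It is therefore natural to suppose that a service with several founders could learn the state by cutting its price as it grows, recruiting ever more confident members along the way.

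Consider such a service, opened with three recommendations that are each correct with probability $3/4$. The provider may lower the fee as quickly as it likes. It may also publish old entries, advertise the current consensus, or set prices with knowledge of the contents. Our question is whether any of these policies lets a stream of paying customers take the record from its founding evidence to the truth. Throughout, private signals are symmetric and unbounded, and sales are public.

We begin with an even prior, symmetric founders, and a provider who discloses nothing about the direction of the record. If the founding evidence is bounded, the feedback stops at a finite level, for every signal density in the model. That level does not depend on the fees as long as they are positive (Theorem~\ref{thm:ceiling}). This leads to a complete classification of the prescribed fee schedules that keep the market open. With bounded founding evidence, learning occurs exactly when everyone is admitted free infinitely often. With unbounded founding evidence, it occurs exactly when fees come arbitrarily close to zero infinitely often (Proposition~\ref{prop:schedules}).

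For log-concave signals, which include Gaussian signals, we can say what the paying members add. They bring weak realizations of the record up to the confidence of the marginal buyer and leave strong realizations untouched. Under a fixed fee, demand never grows, and the infinite record is exactly as accurate as the marginal buyer was after reading the founders (Theorem~\ref{thm:limit}). In the three-founder service, no schedule of positive fees brings the record's error below $1/28$, whereas free access brings it to zero.

We next remove the symmetry of the prior, the founders and the provider. Purchases now carry news about the state, and the record need not have a ceiling. The main result describes what survives. Suppose the founding evidence is bounded and the signal tails are thin in a sense defined below. Under every public policy of previews and positive fees, almost surely, a record that reveals the state has only finitely many buyers, and people who never pay learn the state as well (Theorem~\ref{thm:public}). Thus no such policy produces a record that both keeps selling and becomes conclusive. Learning after sales have stopped does occur. With one founder, log-concave signals, a fixed fee and prior $\pi\geq1/2$, its probability is exactly $2\pi-1$ (Proposition~\ref{prop:tilt}).

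\subsection{Relation to the literature}

In the sequential model of \citet{banerjee1992} and \citet{bhw1992}, a freely observed history reveals the state when private beliefs are unbounded \citep{smith2000}. \citet{kultti2007} and \citet{song2016} make observation costly, but the actions of those who decline to observe remain available to others. The closest paper is \citet{kl2026}, from which we take the recording rule, the calculation of the value of access and the three-founder example. Their Theorem~2 assumes an even prior, a symmetric founding record, no previews, and fees that depend only on the archive's size and are at least some $\underline c\in(0,1/2)$. It bounds the log odds after $n$ members by
\begin{equation}
 |L_n|\leq\max\left\{|L_0|,\;2\log\frac{1-\underline c}{\underline c}\right\}.
 \label{eq:kl}
\end{equation}
They caution that positive fees alone would not be enough, and they set aside informed and forward-looking pricing. We show that the floor on fees is needed only for unbounded founding evidence, and Theorem~\ref{thm:public} covers both kinds of pricing. Their two remedies, recording preliminary choices and sampling nonbuyers, change what is recorded. We hold the recording rule fixed.

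When the costly object is private information, arbitrarily small costs can be enough for complete learning \citep{mfp2016,ali2018}. Ali organizes this result around the principle that information is bought only if it can change the buyer's action. We use the same principle. The conclusion differs because the strength of the product on sale is determined by its earlier buyers.

\citet{sato2025} study a monopolist who sells a history of buyers' actions before private signals arrive, so that purchases do not select on signals. In \citet{kuwahara2026}, the seller already knows the state, buyers have no signals of their own, and their visible actions erode later demand. Here actions stay behind the paywall, and the question is whether the seller comes to know the state at all. The conflict between full revelation and paid information recalls \citet{grossman1980}. The additional step in our setting is to show that the record cannot become conclusive while the public remains uncertain.

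Several tools are borrowed. Lemma~\ref{lem:monotone} is the posterior monotonicity that \citet{sst2021} derive from log-concavity, applied to a truncated signal; \citet{herrera2012} give the related condition for the absence of cascades. The proof of Theorem~\ref{thm:ceiling} selects a level in the manner of the rising sun lemma \citep{riesz1932}. Theorem~\ref{thm:limit} uses the observation, familiar from \citet{chacon1976}, that spreading a distribution within an interval leaves option values outside the interval unchanged. The recursion in Proposition~\ref{prop:free} is the one studied by \citet{hann2018} for a unanimous history.

Section~\ref{sec:model} describes the environment and the access decision. Section~\ref{sec:ceiling} treats the symmetric case, and Section~\ref{sec:public} treats general public policies. Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

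\section{The environment and the access decision}\label{sec:model}

\subsection{Signals, announcements and the record}

The state $\theta\in\{-1,+1\}$ has a full-support prior. Write $\Pp_\pm$ for probability conditional on the state, and let $\sig(x)=(1+e^{-x})^{-1}$. Individuals $t=0,1,\ldots$ receive conditionally independent private log-likelihood ratios $X_t$. Their densities are continuous and positive on $\mathbb R$, with
\begin{equation}
 f_+(x)=e^xf_-(x),\qquad f_+(x)=f_-(-x).
 \label{eq:signals}
\end{equation}
The function $D(b)=\Pp_\pm(|X|\leq b)$ is the same in both states. Each individual chooses $a\in\{-1,+1\}$ and earns $\ind\{a=\theta\}$ less any fee paid.

Some results need one of two further conditions. Signals are \emph{log-concave} if $\log f_+$ is concave. They have \emph{thin tails} if
\begin{equation}
 \lim_{x\to\infty}f_+(x)=0
 \quad\text{and}\quad
 \mu=\sup_{w\geq0}\E_+[X-w\mid X\geq w]<\infty.
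 \label{eq:thin}
\end{equation}
A log-concave density vanishes at infinity and has a finite, nonincreasing mean excess, so it has thin tails. So does any finite mixture of log-concave densities.

The record starts with a founding experiment, conditionally independent of the private signals. Its posterior log odds $L_0$, which include the prior, are finite almost surely. Put
\[
 M=\esssup|L_0|.
\]
The founding evidence is \emph{bounded} if $M<\infty$. This holds for any fixed number of conditionally independent, imperfect binary recommendations.

At date $t$ the provider makes a public announcement, consisting of a fee $c_t$ and possibly a message. The announcement rule is commonly known. It may be random and may depend on everything recorded so far, but the provider has no other information about the state or the signals.\footnote{We impose no optimality on the rule, so it can be a committed policy or an equilibrium strategy of a privately informed provider. Messages and founding observations take values in standard Borel spaces.} The \emph{public history} $\ZZ_t$ contains the announcements through date $t$ and shows which earlier individuals bought. The \emph{record} $\HH_t$ contains $\ZZ_t$, the founding observations and the actions of earlier buyers, whom we also call members. Let
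\[
 \lambda_t=\log\frac{\Pp(\theta=+1\mid\ZZ_t)}{\Pp(\theta=-1\mid\ZZ_t)},
 \qquad
 L_t=\log\frac{\Pp(\theta=+1\mid\HH_t)}{\Pp(\theta=-1\mid\HH_t)}.
\]
Individual $t$ sees $\ZZ_t$ and $X_t$ and decides whether to pay. A buyer reads $\HH_t$ and chooses $\operatorname{sign}(X_t+L_t)$, which is recorded. A nonbuyer's action is never observed.

Both posteriors are bounded martingales, so $L_t$ and $\lambda_t$ have limits in $[-\infty,\infty]$, and an infinite limit almost surely has the sign of $\theta$. The record \emph{reveals the state} on the event $|L_\infty|=\infty$, and the public history does so on the event $|\lambda_\infty|=\infty$. The \emph{accuracy} of the record is $\E[\sig(|L_t|)]$, the probability that following it is correct.

\subsection{Who buys}

Let $\Llo_t$ and $\Lhi_t$ be the endpoints of the support of $L_t$ conditional on $\ZZ_t$. They are the most pessimistic and most optimistic records that an outsider considers possible. Let $V_t(x)$ be the gain in expected accuracy from access for an individual with signal $x$.

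\begin{lemma}\label{lem:entry}
Suppose $c_t>0$. Up to a null set, the set $I_t$ of signals that buy is either empty or a bounded interval $[u_t,v_t]$ of positive length. It is determined by $\ZZ_t$, and in the second case
\begin{equation}
 -\Lhi_t<u_t\leq-\lambda_t\leq v_t<-\Llo_t.
 \label{eq:entry}
\end{equation}
\end{lemma}

The individual with $x=-\lambda_t$ is undecided and values access most. The outer inequalities exclude anyone whose signal would prevail against every possible record. They do not involve the size of the fee.

\subsection{What a purchase and an action add}

For a set $E$ of positive Lebesgue measure, define
\[
 \Lambda(E)=\log\frac{\Pp_+(X\in E)}{\Pp_-(X\in E)}=\log\E_-[e^X\mid X\in E].
\]
For intervals we write $\Lambda[u,v]$ and $\Pp_\pm[u,v]$, allowing infinite endpoints. The function $\Lambda[u,v]$ is continuous and strictly increasing in each endpoint, and
\begin{equation}
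 u<\Lambda[u,v]<v,\qquad \Lambda[-v,-u]=-\Lambda[u,v].
 \label{eq:basic}
\end{equation}
The purchase decision has log-likelihood ratio $k_t=\Lambda(I_t)$ after a sale and $k_t=\Lambda(\mathbb R\setminus I_t)$ otherwise. A buyer's action conveys more only if $u_t<-L_t<v_t$, in which case we call the sale \emph{contested}. Announcements tell a reader of the record nothing new. Hence
\begin{equation}
 L_{t+1}=
 \begin{cases}
 L_t+\Lambda[-L_t,v_t]>0 & \text{after a contested sale and action }+1,\\
 L_t+\Lambda[u_t,-L_t]<0 & \text{after a contested sale and action }-1,\\
 L_t+k_t & \text{otherwise.}
 \end{cases}
 \label{eq:update}
\end{equation}

\begin{lemma}\label{lem:monotone}
Suppose signals are log-concave. For every $v\leq\infty$, the function $l\mapsto l+\Lambda[-l,v]$ is nondecreasing on $l>-v$. Consequently, after a contested sale at a positive fee,
\begin{equation}
 -v_t\leq L_{t+1}-k_t\leq-u_t.
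 \label{eq:nojump}
\end{equation}
\end{lemma}

\section{The ceiling set by the founders}\label{sec:ceiling}

In this section the prior is even and the founding experiment is symmetric: reflecting its realizations exchanges their distributions in the two states. We assume it is informative, so $M>0$. An announcement rule is \emph{neutral} if it is unchanged when the founding observations are reflected and all recorded actions are reversed. A neutral rule may disclose the record's confidence, or price on it, but it does not disclose direction. Under these conditions $\lambda_t=k_t=0$, and the entry set is a symmetric interval $[-b_t,b_t]$.

\subsection{A bound that does not depend on fees}

The record can become more confident than any realization of its founders. Take three founders of accuracy $3/4$ and put $h=\log3$, so that $M=3h$. At the fee $0.02$, the initial cutoff $b_0$ exceeds $2h$, whatever the signal density \citep[Section~4.1]{kl2026}. Suppose almost all signals have strength just below $b_0$. A buyer who finds $L_0=h$ and agrees with it then moves the log odds to nearly $h+b_0>M$. A lower fee can now attract types who would never have bought the founding record. The first result shows that this process cannot carry the record arbitrarily far.

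\begin{theorem}\label{thm:ceiling}
Suppose the prior is even, the founding experiment is symmetric with $0<M<\infty$, and the announcement rule is neutral with all fees positive. Then, almost surely,
\begin{equation}
 |L_t|\leq\log\kappa(M)\quad\text{for every }t,
 \qquad\text{where}\quad
 \kappa(M)=\max_{0\leq l\leq M}\frac{e^l}{\Pp_-[-l,M]}.
 \label{eq:ceiling}
\end{equation}
The record's error is therefore always at least $1/(1+\kappa(M))$. For a given signal density, $\log\kappa(M)-M\to0$ as $M\to\infty$. If signals are log-concave, then $|L_t|\leq M$ for every $t$.
\end{theorem}

The reason is that agreement is informative only to the extent that disagreement was possible. At log odds $l\in(0,b)$, the buyers who could disagree have signal strength between $l$ and the cutoff $b$. Agreement multiplies the odds by
\[
 \frac{\Pp_+[-l,b]}{\Pp_-[-l,b]}\leq\frac{D(b)}{D(l)}.
\]
To carry the record from $l$ past $b$, the market must therefore grow between these two levels by a larger factor than the odds. Odds are unbounded, while market share cannot exceed one. The proof finds a level that no buyer with a weaker signal can push the record across. By Lemma~\ref{lem:entry}, nobody with a stronger signal then enters.

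\subsection{Which fee schedules permit learning}

For the rest of this section there are no messages, and fees are \emph{pooled} in the sense of \citet{kl2026}: the fee $c_n$ is a prescribed function of the number $n$ of members. Waiting times are then independent of the state and of the hidden contents. We let subscripts count members, so that $V_n$ and $b_n$ are deterministic. A schedule is \emph{open} if $0\leq c_n<V_n(0)$ for all $n$, which ensures that the next member eventually arrives. We now allow a zero fee, at which everyone is assumed to join and $b_n=\infty$.\footnote{Any token reward makes joining strictly optimal. The convention matters. If individuals who gain nothing from reading stayed out at a zero fee, the proof of Theorem~\ref{thm:ceiling} would apply to free access as well.}

\begin{proposition}\label{prop:schedules}
Take an even prior, a symmetric founding experiment and an open pooled schedule. The record reveals the state almost surely if either
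\begin{enumerate}
 \item[(a)] $M<\infty$ and $c_n=0$ for infinitely many $n$; or
 \item[(b)] $M=\infty$ and $\liminf_n c_n=0$.
\end{enumerate}
In every other case it reveals the state with probability zero.
\end{proposition}

In case (b), the founders who were actually drawn may be very weak. It is enough that arbitrarily strong founding evidence was possible. This possibility gives every type a positive value of access, and confident buyers then strengthen the weak record that they find.

\subsection{What paying members add}

For a symmetric record, a reader follows the stronger of the record and the private signal. Thus
\begin{equation}
 V_n(x)=\E\big[\sig(\max\{|L_n|,|x|\})\big]-\sig(|x|).
 \label{eq:option}
\end{equation}
For $0<c<V_0(0)$, let $\beta(c)\in(0,M)$ solve $V_0(\beta(c))=c$, and put $\beta(0)=M$. This is the marginal buyer of the founding record at fee $c$. It does not depend on the signal density.

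\begin{theorem}\label{thm:limit}
Take an even prior, a symmetric founding experiment with $0<M\leq\infty$, and log-concave signals. Let pooled fees be positive and nonincreasing, with $c_0<V_0(0)$ and limit $c\geq0$. Then $b_n=\beta(c_n)$ for every $n$, and
\begin{equation}
 |L_\infty|=\max\{|L_0|,\beta(c)\}\quad\text{almost surely}.
 \label{eq:limit}
\end{equation}
The accuracy of the record converges to $\sig(\beta(c))+c$.
\end{theorem}

By Lemma~\ref{lem:monotone}, members move the record only within $[-b_n,b_n]$. The marginal buyer would overrule every record in that range, so these improvements are worth nothing to that buyer. At a fixed fee the cutoff therefore never moves. The limiting accuracy has a direct interpretation. The marginal buyer of the founding record has accuracy $\sig(\beta(c))$ without access and gains exactly $c$ from reading. An infinite sequence of members ends up matching this one person.

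Free admissions have a different effect. Define
\[
 \phi(l)=l+\Lambda[-l,\infty],
\]
the log odds after an unselected individual chooses $+1$, and let $\phi^j$ be its $j$th iterate.

\begin{proposition}\label{prop:free}
Take an even prior, a symmetric founding experiment with $0<M<\infty$, log-concave signals and an open pooled schedule. If exactly $j$ of the first $n$ members are admitted free, then $\esssup|L_n|=\phi^j(M)$. Among open pooled schedules with exactly $j$ zero fees, the highest limiting accuracy is $\sig(\phi^j(M))$.
\end{proposition}

The highest attainable confidence thus depends only on the founders, the signal density and the number of free admissions. Paying members cannot raise it, whatever their number or timing. They can, however, bring every realization of the record up to it in the limit.

\subsection{A worked comparison}

Let $f_+(x)=2\sig(x)^2\sig(-x)$. This density is log-concave and makes private beliefs uniform on $(0,1)$. An individual acting alone is correct with probability $3/4$. Take three such individuals as founders, so that $e^M=27$. Appendix~\ref{app:example} shows that
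\begin{equation}
 \sig(\beta(c))+c=\frac{27}{28}-\frac{9c}{7}\quad\text{for }0\leq c\leq\frac3{32},
 \qquad e^{\phi(l)}=e^l+2.
 \label{eq:example}
\end{equation}
With $j$ free admissions and any number of paying members, the smallest limiting error under an open pooled schedule is therefore $1/(28+2j)$.

\begin{table}[htbp]
\centering\small
\caption{Limiting outcomes with three founders}
\begin{tabular}{lrr}
\toprule
Fee schedule & Entry & Accuracy of the record\\
\midrule
No members & 0.000000 & 0.843750\\
Fixed fee $0.05$ & 0.700000 & 0.900000\\
Fixed fee $0.02$ & 0.837143 & 0.938571\\
Positive fees decreasing to zero & 0.928571 & 0.964286\\
The same, after ten free admissions & 0.958333 & 0.979167\\
Free access throughout & 1.000000 & 1.000000\\
\bottomrule
\end{tabular}
\label{tab:example}
\end{table}

Table~\ref{tab:example} reports the limits. At the fee $0.02$, the earlier bound \eqref{eq:kl} guarantees an error of at least $1/2402$, and that guarantee vanishes with the fee. The actual limiting error is about $0.061$, and no schedule of positive fees reduces it below $1/28$.

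\section{Previews, informed pricing and the end of sales}\label{sec:public}

We return to calendar time and allow any prior, any bounded founding experiment and any announcement rule with positive fees. The provider can now release old entries, publish a noisy summary, or signal through its price. A favorable preview shifts demand toward people with unfavorable signals, who are the ones most likely to challenge the record. Purchase decisions also become informative. The argument of Section~\ref{sec:ceiling} no longer applies, because this public news can move the record across any fixed level.

\subsection{A record that keeps selling does not reveal the state}

\begin{theorem}\label{thm:public}
Suppose signals have thin tails and $M<\infty$. Take any full-support prior and any public announcement rule with all fees positive. Almost surely, if the record reveals the state, then
\begin{enumerate}
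 \item[(i)] the public history also reveals the state; and
 \item[(ii)] only finitely many individuals ever buy.
\end{enumerate}
If signals are log-concave, then in addition every buyer acts at log odds $|X_t+L_t|<2M$, and so has posterior error greater than $\sig(-2M)$.
\end{theorem}

The first step limits how the extreme records can move.

\begin{lemma}\label{lem:extremes}
Suppose signals have thin tails and $c_t>0$. For each integer $N\geq0$ there is a finite $B_N>0$, depending only on $N$ and the signal density, such that almost surely
\begin{align}
 \lambda_t\leq N&\quad\Longrightarrow\quad\Lhi_{t+1}\leq\max\{\Lhi_t+k_t,\;B_N\},\label{eq:top}\\
 \lambda_t\geq-N&\quad\Longrightarrow\quad\Llo_{t+1}\geq\min\{\Llo_t+k_t,\;-B_N\}.\label{eq:bottom}
\end{align}
\end{lemma}

While the public is uncertain, the most optimistic record can rise above $B_N$ only through the evidence in purchase decisions. Everyone sees that evidence. If it accumulates without bound, the public learns the state, which gives part (i).

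Part (ii) needs a separate argument, since a provider facing an almost convinced public can still attract buyers by charging almost nothing. Suppose the state is $+1$ and the public is becoming sure of it. By \eqref{eq:bottom}, the most pessimistic record keeps returning above some fixed level. From there, each refusal to buy is good news and raises that record further, which reduces the chance of a sale at any positive fee. These chances have a bounded sum along a run of refusals, uniformly over the provider's policies. Each return therefore carries a fixed risk that nobody buys again, and eventually this happens.

The theorem concerns posted fees, public messages and public sales. It does not cover previews shown privately or a provider who conceals its sales. We also do not establish whether the tail condition, which Theorem~\ref{thm:ceiling} does not need, can be dropped here.

\subsection{Learning after the last sale}

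The event described in Theorem~\ref{thm:public} can have positive probability, even when every recorded action is a copy.

\begin{proposition}\label{prop:tilt}
Suppose signals are log-concave, $\Pp(\theta=+1)=\pi\in[1/2,1)$, and there is one founder, correct with probability $r\in(1/2,1)$ in each state. Let the fee be a constant $c\in(0,r-1/2)$, with no messages. The record reveals the state with probability exactly $2\pi-1$, and almost surely only when $\theta=+1$. On the complementary event there are almost surely infinitely many sales.
\end{proposition}

Public evidence can strengthen the prior or erode it, but it never reverses its direction. The public belief therefore converges either to one or to one half. In the second case, purchases become equally likely in the two states, an instance of the confounded learning of \citet{smith2000}. The martingale property determines the two probabilities, so they do not depend on the fee, the founder's accuracy or the particular log-concave density. The frozen record in Proposition~1 of \citet{kl2026} is the case $\pi=1/2$.

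\section{Conclusion}\label{sec:conclusion}

A positive fee excludes people who value the record too little, and lowering the fee brings some of them in. It also excludes people whose decision no possible record could change, and lowering the fee does nothing for them. With bounded founding evidence and symmetric treatment of the two states, this second exclusion is enough to prevent complete learning. With log-concave signals, it keeps the record within the confidence of its strongest founding realization.

Public previews and informed pricing change who buys and make sales informative. With bounded founding evidence and thin tails, they still cannot produce a conclusive record with an unending stream of customers. Under public sales and the same recording rule, a provider that wants both must either start from evidence that could have been arbitrarily strong or sometimes admit people without charge.

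\clearpage
\appendix
\section{Proofs and additional calculations}\label{app:proofs}

Since $L_t$ is finite almost surely, the two states have the same null events in $\HH_t$. We repeatedly use two consequences of the definition of the extreme records. First, $\Llo_t\leq L_t\leq\Lhi_t$ almost surely. Second, if $L_t\leq W$ almost surely on an event, and both $W$ and the event are determined by $\ZZ_t$, then $\Lhi_t\leq W$ almost surely on that event. The same holds for lower bounds and $\Llo_t$.

\subsection{Entry and updating}

\begin{proof}[Proof of Lemma~\ref{lem:entry}]
We adapt the calculation in Lemma~1 of \citet{kl2026} to an arbitrary public belief. Fix $\ZZ_t$, and let $\nu_\pm$ be the laws of $L_t$ conditional on it and on the state. Bayes' rule gives $d\nu_+/d\nu_-(l)=e^{l-\lambda_t}$. An individual with $x\geq-\lambda_t$ would choose $+1$ without access, and switches after access when $l<-x$. Hence
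\[
 V_t(x)=\frac1{1+e^{x+\lambda_t}}\int(1-e^{x+l})_+\,\nu_-(dl).
\]
On $[-\lambda_t,\infty)$ this function is continuous, nonincreasing and strictly decreasing where positive. It tends to zero, and it equals zero for $x\geq-\Llo_t$. For $x\leq-\lambda_t$ the same reasoning gives
\[
 V_t(x)=\frac1{1+e^{-x-\lambda_t}}\int(1-e^{-x-l})_+\,\nu_+(dl),
\]
which has the mirror properties and equals zero for $x\leq-\Lhi_t$. If $c_t\geq V_t(-\lambda_t)$, at most one signal buys. Otherwise $\{V_t\geq c_t\}$ is a compact interval of positive length satisfying \eqref{eq:entry}, with indifference only at its endpoints.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:monotone}]
We have
\[
 e^{l+\Lambda[-l,v]}=\E_-[e^{X+l}\mid-l\leq X\leq v].
\]
Under this conditioning, $X+l$ has density proportional to $g(s-l)$ on $s\geq0$, where $g(x)=f_-(x)\ind\{x\leq v\}$. The function $g$ is log-concave because $f_-=e^{-x}f_+$. For $-v<l<l'$, the ratio $g(s-l)/g(s-l')$ is therefore nonincreasing in $s$ wherever its denominator is positive. The distribution at $l'$ thus stochastically dominates the one at $l$, which proves monotonicity.

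At a contested sale, $-v_t<L_t<-u_t$. After action $+1$, monotonicity gives
\[
 L_{t+1}\leq-u_t+\Lambda[u_t,v_t]=-u_t+k_t.
\]
Also $\Lambda[-L_t,v_t]\geq k_t$, so $L_{t+1}\geq L_t+k_t\geq-v_t+k_t$. The case of action $-1$ follows by the reflection in \eqref{eq:basic}.
\end{proof}

\subsection{The ceiling}

We first verify the consequences of neutrality. Consider the map that reverses $\theta$, reflects the founding observations, reverses all recorded actions and leaves the public history fixed. It preserves the joint law of $(\theta,\HH_0)$. Suppose it preserves that of $(\theta,\HH_t)$. Then $\lambda_t=0$, the map sends $L_t$ to $-L_t$, and $V_t$ is even. The entry set is thus symmetric, and $k_t=0$. Replacing $X_t$ by $-X_t$ as well leaves the purchase decision unchanged and reverses the buyer's action. By \eqref{eq:signals} and neutrality, the map also preserves the law of $(\theta,\HH_{t+1})$.

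\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
Write $\kappa=\kappa(M)$ and $\psi(b)=e^b/D(b)$. Taking $l=M$ in \eqref{eq:ceiling} gives $\kappa\geq\psi(M)>e^M$. Also $\psi(\log\kappa)\geq\kappa$. By continuity there is a smallest $B\geq M$ with $\psi(B)=\kappa$. It satisfies $B\leq\log\kappa$, and $\psi\leq\kappa$ on $[M,B]$.

We claim that
\[
 \frac{e^l}{\Pp_-[-l,B]}\leq\kappa\qquad\text{for }0\leq l\leq B.
\]
For $l\leq M$, this follows from the definition of $\kappa$ and $B\geq M$. For $M\leq l\leq B$, the denominator is at least $D(l)$, so the ratio is at most $\psi(l)\leq\kappa$. Since $\Pp_+[-l,B]\leq D(B)$, the claim implies
\begin{equation}
 e^{l+\Lambda[-l,B]}\leq\kappa D(B)=e^B\qquad\text{for }0\leq l\leq B.
 \label{eq:barrier}
\end{equation}

We show by induction that $|L_t|\leq B$ almost surely. This holds at $t=0$. If it holds at $t$, then $\Lhi_t\leq B$, and Lemma~\ref{lem:entry} gives $b_t\leq B$ whenever there is demand. Because $k_t=0$, only a contested sale moves the log odds. After action $+1$,
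\[
 0<L_{t+1}=L_t+\Lambda[-L_t,b_t]\leq L_t+\Lambda[-L_t,B].
\]
The last expression is at most $B$, by \eqref{eq:barrier} if $L_t\geq0$ and by \eqref{eq:basic} if $L_t<0$. Action $-1$ is symmetric. This proves \eqref{eq:ceiling}, and the error $\sig(-|L_t|)$ is at least $1/(1+\kappa)$.

Splitting the maximum in \eqref{eq:ceiling} at $l=M/2$ gives
\[
 1<e^{-M}\kappa(M)\leq\max\left\{\frac{e^{-M/2}}{\Pp_-[0,M]},\;\frac1{D(M/2)}\right\}\longrightarrow1.
\]
Finally, with log-concave signals, \eqref{eq:nojump} gives $|L_{t+1}|\leq b_t$ after a contested sale. The induction then works with $M$ in place of $B$.
\end{proof}

\subsection{Pooled schedules}

To verify \eqref{eq:option}, note that $|L_n|$ has the same law in both states and is conditionally independent of the incoming signal. It is therefore independent of $(\theta,X)$. Given $|L_n|=h>0$, the sign of $L_n$ is correct with probability $\sig(h)$ in each state. A reader follows that sign if $h>|x|$ and follows the private signal otherwise. The resulting accuracy is $\sig(\max\{h,|x|\})$, which is also correct for $h=0$. In particular, $V_0(x)>0$ exactly when $|x|<M$, so $\beta$ is continuous and decreasing on $[0,V_0(0))$, with values in $(0,\infty]$. Moreover $V_n\geq V_0$, since a reader can ignore the members.

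We also use a standard argument about limit beliefs \citep{smith2000}. Under an open pooled schedule,
\begin{equation}
 |L_\infty|\geq\limsup_n b_n\quad\text{almost surely}.
 \label{eq:cascade}
\end{equation}
Indeed, let $b\leq\infty$ be this limit superior and take a subsequence on which $b_n\to b$. Suppose $L_n\to l$ with $|l|<b$. Far along the subsequence every sale is contested, and the two possible increments converge to $\Lambda[-l,b]>0$ and $\Lambda[-b,-l]<0$. This contradicts convergence of $L_n$.

\begin{proof}[Proof of Proposition~\ref{prop:schedules}]
In case (a), $b_n=\infty$ infinitely often. In case (b), $V_n(x)\geq V_0(x)>0$ for every $x$, so $b_n\geq x$ whenever $c_n<V_0(x)$. In both cases $\limsup_nb_n=\infty$, and \eqref{eq:cascade} gives revelation.

Suppose instead that $M<\infty$ and $c_n>0$ for all $n\geq n_0$. At any fee, \eqref{eq:update} gives $|L_{n+1}|\leq\max\{\phi(L_n),\phi(-L_n)\}$. Since $\phi$ is continuous, $L_{n_0}$ is bounded. Treat the record at size $n_0$ as a symmetric founding experiment. Theorem~\ref{thm:ceiling} then bounds all later log odds.

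In the remaining case, $c_n\geq\underline c>0$ for all $n\geq n_0$. The bound \eqref{eq:kl} of \citet{kl2026}, applied from size $n_0$, shows that $L_\infty$ is finite almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Consider a sale at a positive fee. If $|L_n|\geq b_n$, then $L_{n+1}=L_n$. If $|L_n|<b_n$, then $|L_{n+1}|\leq b_n$ by Lemma~\ref{lem:monotone}. Hence
\begin{equation}
 \max\{|L_{n+1}|,b\}=\max\{|L_n|,b\}\qquad\text{for all }b\geq b_n.
 \label{eq:invariant}
\end{equation}
We prove by induction that
\begin{equation}
 \max\{|L_n|,b\}=\max\{|L_0|,b\}\qquad\text{for all }b\geq\beta(c_n).
 \label{eq:induction}
\end{equation}
This is trivial at $n=0$. If it holds at $n$, then \eqref{eq:option} gives $V_n(\beta(c_n))=V_0(\beta(c_n))=c_n$. Since $V_n$ strictly decreases on $[0,\infty)$ where positive, we obtain $c_n<V_n(0)$ and $b_n=\beta(c_n)$. Equation~\eqref{eq:invariant} and $\beta(c_{n+1})\geq\beta(c_n)$ then give \eqref{eq:induction} at $n+1$.

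Thus the schedule is open and $b_n\uparrow\beta(c)$. Equation~\eqref{eq:cascade} gives $|L_\infty|\geq\beta(c)$. If $\beta(c)=\infty$, then $c=0$ and both conclusions follow. Otherwise, take $b=\beta(c)$ in \eqref{eq:induction} and let $n\to\infty$ to obtain \eqref{eq:limit}. By bounded convergence and \eqref{eq:option}, the limiting accuracy is
\[
 \E\big[\sig(\max\{|L_0|,\beta(c)\})\big]=\sig(\beta(c))+V_0(\beta(c))=\sig(\beta(c))+c.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
Let $M_n=\esssup|L_n|$. At a positive fee, $b_n<M_n$ by Lemma~\ref{lem:entry}, and \eqref{eq:invariant} gives $M_{n+1}=M_n$. At a zero fee, $|L_{n+1}|$ equals $\phi(L_n)$ or $\phi(-L_n)$, each with positive conditional probability. The function $\phi$ is continuous, and it is nondecreasing by Lemma~\ref{lem:monotone}. Hence $M_{n+1}=\phi(M_n)$. This proves the first claim and the upper bound on accuracy. To attain the bound, follow the last free admission with small positive fees that decrease to zero, and apply Theorem~\ref{thm:limit} from that size.
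\end{proof}

\subsection{The worked example}\label{app:example}

The three founders are unanimous with probability $7/16$, in which case their accuracy is $27/28$. Otherwise the majority has accuracy $3/4$. Their overall accuracy is $27/32$. With $s=\sig(|x|)$, equation \eqref{eq:option} becomes
\[
 V_0(x)=\frac7{16}\left(\frac{27}{28}-s\right)_++\frac9{16}\left(\frac34-s\right)_+.
\]
For $c\leq3/32$ this gives $\sig(\beta(c))=27/28-16c/7$, and hence the first formula in \eqref{eq:example}. The signal distribution satisfies $\Pp_+(X\leq x)=\sig(x)^2$. Therefore $D(b)=2\sig(b)-1$ and
\[
 e^{\phi(l)}=e^l\,\frac{1-\sig(-l)^2}{\sig(l)^2}=e^l+2.
\]
The rows of Table~\ref{tab:example} follow from these formulas, Theorem~\ref{thm:limit} and Propositions~\ref{prop:schedules} and~\ref{prop:free}.

\subsection{General public policies}

\begin{proof}[Proof of Lemma~\ref{lem:extremes}]
Let $\gamma=\Pp_-[-N-1,-N]>0$. By \eqref{eq:signals} and \eqref{eq:thin}, there is $x_0\geq N+1$ such that $f_-\leq\gamma$ on $(-\infty,-x_0]$. Put $B_N=x_0+\mu$. For $w\geq0$, Jensen's inequality gives
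\begin{equation}
 \Lambda[w,\infty]=-\log\E_+[e^{-X}\mid X\geq w]\leq w+\mu.
 \label{eq:overshoot}
\end{equation}

Suppose $\lambda_t\leq N$. The right side of \eqref{eq:top} is determined by $\ZZ_{t+1}$, so it suffices to show that it bounds $L_{t+1}$. This is immediate in the last two cases of \eqref{eq:update}. In the first case, write $w=-L_t\in(u_t,v_t)$, so that $L_{t+1}=\Lambda[w,v_t]-w$.

If $w\geq0$, then $L_{t+1}\leq\mu$ by \eqref{eq:overshoot}. If $-x_0\leq w<0$, then $L_{t+1}\leq\Lambda[0,\infty]+x_0\leq B_N$. Suppose finally that $w<-x_0$. Lemma~\ref{lem:entry} gives $v_t\geq-\lambda_t\geq-N$, so $\Pp_-[w,v_t]\geq\gamma$. By the choice of $x_0$, $\Pp_-[u_t,w]\leq\gamma(w-u_t)$. Using $\Pp_+[w,v_t]\leq\Pp_+[u_t,v_t]$, we obtain
\[
 \Lambda[w,v_t]-\Lambda[u_t,v_t]
 \leq\log\left(1+\frac{\Pp_-[u_t,w]}{\Pp_-[w,v_t]}\right)\leq w-u_t.
\]
Thus $L_{t+1}\leq k_t-u_t\leq\Lhi_t+k_t$, again by Lemma~\ref{lem:entry}. This proves \eqref{eq:top}. Exchanging the names of the states leaves the signal model unchanged and gives \eqref{eq:bottom}.
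\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:public}]
The assumptions are unchanged when the states are renamed, so it suffices to prove (i) and (ii) under $\Pp_+$. Let $K_t=\sum_{s<t}k_s$. With respect to $(\ZZ_t)$, the process $e^{-K_t}$ is a nonnegative $\Pp_+$-martingale, and $e^{K_t}$ is a nonnegative $\Pp_-$-martingale. Consequently $K_t$, like $\lambda_t$ and $L_t$, converges $\Pp_+$-almost surely to a limit in $(-\infty,\infty]$. The event $\{K_t\to+\infty\}$ is public and has $\Pp_-$-probability zero. Hence $\lambda_\infty=+\infty$ almost surely on that event.

\emph{Step 1: the record does not learn unless the public does.}
On the event $\lambda_\infty<\infty$, the sequence $K_t$ therefore has a finite limit, and $\sup_t\lambda_t\leq N$ for some integer $N\geq0$. Starting from $\Lhi_0\leq M$, induction on \eqref{eq:top} gives
\[
 L_t\leq\Lhi_t\leq\max\{M,B_N\}+K_t-\min_{s\leq t}K_s.
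\]
The right side is bounded in $t$. This proves (i).

\emph{Step 2: the most pessimistic record keeps returning.}
Almost surely under $\Pp_+$, $\inf_t\lambda_t\geq-N$ for some integer $N\geq0$. Induction on \eqref{eq:bottom} gives
\[
 \Llo_t\geq-\max\{M,B_N\}-\Big(\max_{s\leq t}K_s-K_t\Big).
\]
If $K_\infty$ is finite, the term in parentheses is bounded. If $K_\infty=\infty$, it is zero infinitely often. In either case,
\begin{equation}
 \limsup_t\Llo_t>-\infty\qquad\Pp_+\text{-almost surely}.
 \label{eq:returns}
\end{equation}

\emph{Step 3: each return risks a permanent end to sales.}
Fix integers $A\geq1$ and $t_0\geq0$, and define the public event
\[
 E=\{\text{there are infinitely many sales, and }\lambda_s\geq A+1\text{ for all }s\geq t_0\}.
\]
Put $\rho=e^{\Lambda[-A-1,A]}$. Since $\Lambda[-A,A]=0$, we have $\rho<1$. Let $\eta=\exp\{-e^A/(1-\rho)\}$. We claim that, for $t\geq t_0$,
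\begin{equation}
 \Pp_+(E\mid\ZZ_t)\leq1-\eta\qquad\text{on the event }\Llo_t\geq-A.
 \label{eq:risk}
\end{equation}

Condition on such a public history. Let $\tau\leq\infty$ be the first date $s\geq t$ at which either $\lambda_s<A+1$ or a sale has occurred at one of the dates $t,\ldots,s-1$. This is a stopping time for $(\ZZ_s)$. Write $p_s=\Pp_+(X\in I_s)$ and $q_s=\Pp_-(X\in I_s)$ for the probabilities of a sale given $\ZZ_s$ and the state. Both are below one. For $t\leq s<\tau$, define
\[
 y_t=-A,\qquad y_{s+1}=y_s+\log\frac{1-p_s}{1-q_s}.
\]
A refusal at $s$ adds exactly $y_{s+1}-y_s$ to $L_s$. It follows that $\Llo_s\geq y_s$ for $t\leq s<\tau$.

Suppose $s<\tau$ and $y_s\geq-A$. If $I_s$ is nonempty, Lemma~\ref{lem:entry} gives $u_s\leq-A-1$ and $v_s\leq-y_s\leq A$. Monotonicity of $\Lambda$ in its endpoints and \eqref{eq:basic} then yield
\begin{equation}
 p_s\leq\rho q_s,\qquad p_s\leq e^{-y_s}q_s.
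 \label{eq:twobounds}
\end{equation}
These inequalities also hold when $I_s$ is empty. The first implies $y_{s+1}\geq y_s$, so by induction \eqref{eq:twobounds} holds for all $t\leq s<\tau$. Using both inequalities,
\[
 e^{-y_s}-e^{-y_{s+1}}
 =e^{-y_s}\,\frac{q_s-p_s}{1-p_s}
 \geq(1-\rho)\frac{p_s}{1-p_s}
 \geq(1-\rho)\log\frac1{1-p_s}.
\]
The left side sums to at most $e^A$. Hence $\prod_{t\leq s<\tau}(1-p_s)^{-1}\leq1/\eta$, whatever announcements are made. The process
\[
 W_m=\prod_{t\leq s<\min\{m,\tau\}}\frac{\ind\{\text{no sale at }s\}}{1-p_s},\qquad m\geq t,
\]
is thus a $\Pp_+$-martingale with $W_t=1$ and $0\leq W_m\leq1/\eta$. On $E$, the first sale from date $t$ onward occurs at date $\tau-1$, so $W_\infty=0$. Therefore
\[
 1=\E_+[W_\infty\mid\ZZ_t]\leq\frac{1-\Pp_+(E\mid\ZZ_t)}{\eta},
\]
which is \eqref{eq:risk}.

By L\'evy's zero--one law, $\Pp_+(E\mid\ZZ_t)\to1$ almost surely on $E$. In view of \eqref{eq:risk}, the event
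\[
 E\cap\{\Llo_t\geq-A\text{ infinitely often}\}
\]
has $\Pp_+$-probability zero. By \eqref{eq:returns}, almost every path with $\lambda_\infty=\infty$ and infinitely many sales belongs to this event for some pair $(A,t_0)$. There are countably many pairs. Together with (i), this proves (ii).

\emph{Step 4: log-concave signals.}
Equations \eqref{eq:entry}, \eqref{eq:update} and \eqref{eq:nojump} give $\Llo_t+k_t\leq L_{t+1}\leq\Lhi_t+k_t$ in every case. The width $\Lhi_t-\Llo_t$ is therefore nonincreasing and at most $2M$. A buyer has $-\Lhi_t<X_t<-\Llo_t$ and reads a record with $\Llo_t\leq L_t\leq\Lhi_t$. Adding these inequalities gives $|X_t+L_t|<2M$.
\end{proof}

\subsection{One founder and an uneven prior}

\begin{proof}[Proof of Proposition~\ref{prop:tilt}]
Let $Y$ be the founder's recommendation. Define $h$ and $b$ by $\sig(h)=r$ and $\sig(b)=r-c$, so that $0<b<h$. Purchase decisions are functions of the private signals alone. The public history is therefore independent of $Y$ given the state, and $\lambda_{t+1}=\lambda_t+k_t$.

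Suppose all earlier buyers chose $Y$. Then $L_t=\lambda_t+hY$, and an individual with log odds $z=\lambda_t+x$ before access values the record at $[r-\sig(|z|)]_+$. That individual buys when $|z|\leq b$ and then also chooses $Y$. By induction, for all $t$,
\[
 L_t=\lambda_t+hY,\qquad I_t=[-\lambda_t-b,\,-\lambda_t+b].
\]

Write $f_\pm(x)=e^{\pm x/2}g(x)$. The function $g$ is even and log-concave, hence nonincreasing in $|x|$. Let $S$ be $[-b,b]$ after a sale and its complement otherwise. Then
\[
 e^{\lambda_{t+1}}=\frac{\int_Se^{z/2}g(z-\lambda_t)\,dz}{\int_Se^{-z/2}g(z-\lambda_t)\,dz}.
\]
Since $S$ is symmetric, the numerator minus the denominator equals
\[
 \int_{S\cap(0,\infty)}2\sinh(z/2)\,[g(z-\lambda_t)-g(z+\lambda_t)]\,dz.
\]
This is nonnegative when $\lambda_t\geq0$. As $\lambda_0\geq0$, we have $\lambda_t\geq0$ for every $t$.

Suppose $\lambda_t\to\lambda\in(0,\infty)$. The increment after a sale converges to $\Lambda[-\lambda-b,-\lambda+b]<\Lambda[-b,b]=0$. The increment after a refusal consequently converges to a positive number. This contradicts convergence of $\lambda_t$. Hence $\sig(\lambda_\infty)\in\{1/2,1\}$ almost surely. Its expectation is $\pi$, so $\Pp(\lambda_\infty=+\infty)=2\pi-1$. Because $|L_t-\lambda_t|=h$, this is the event on which the record reveals the state, and on it $\theta=+1$ almost surely. On the event $\lambda_\infty=0$, the conditional probability of a sale tends to $D(b)>0$. The conditional Borel--Cantelli lemma then gives infinitely many sales.
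\end{proof}

\end{document}
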